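# One Generic Penalty Function Determines the Transient Distributions of Systems with Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Evolution Temporal Logic (EvTL) and the evolution metric observe a system through a *penalty function*, which reduces each data state to one number. This makes them cheap to estimate, but it appears to discard most of the state. We show that, under suitable noise, almost nothing is lost. Take any Lipschitz penalty function and add an arbitrarily small random perturbation of any prescribed finite smoothness. Almost surely, for all systems with uniformly analytic noise (such as Gaussian noise on every real variable) and at every positive time, the resulting distance is equivalent to the *total variation distance between the full state distributions*, up to a polylogarithmic factor. Such a factor is unavoidable. For semialgebraic families in which at least one variable has a bounded transition density, we obtain a Hölder equivalence with the full Wasserstein distance on any finite set of positive times. We also find the exact threshold of the phenomenon. On a cube of dimension at least two, a Baire-generic penalty function of smoothness $r$ separates all densities of smoothness $s>0$ if $r<s+1$, and no penalty function of smoothness $r$ does so if $r\ge s+1$. Finally, for a known kernel with analytic noise, $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ readings of the random penalty at a single positive time suffice to estimate within $\varepsilon$ the robustness of all EvTL formulae at all later times.

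## 1 Introduction

A cyber-physical system that runs under uncertainty has, at each time step, a probability distribution over the values of its variables. Castiglioni, Loreti and Tini [5, 6] call the sequence of these distributions an *evolution sequence*, and they designed the logic EvTL to state requirements on it. An atomic formula compares the current distribution with a desired or a hazardous one.

Comparing distributions in many dimensions is expensive. EvTL therefore applies a *penalty function* $\rho$, with values in $[0,1]$, and compares the two resulting distributions on the line. The same device defines the *evolution metric* between systems, and it reduces statistical model checking to sorting samples. In [6] the logic is proved sound and complete for this metric.

That completeness is relative, since the logic and the metric look through the same function $\rho$. It leaves open whether either of them can characterise the distribution of the data, which is the purpose of the framework.

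> *We ask how much of the state distribution can be recovered from the distribution of one penalty at one time, and how stably.*

### What a penalty function hides.

The natural expectation is that little can be recovered. A penalty that measures the water level in one tank ignores the other tanks. Moreover, for any penalty, mass can be moved along a level set without being noticed.

Known reconstruction theorems accordingly use more data. The Cramér–Wold theorem [8] uses all linear projections. Ensemble observability of linear systems [20] uses the output distributions at infinitely many times. Takens' theorem [18] and its measure-theoretic version [4] use the *joint* values of $2d+1$ consecutive observations along each run, where $d$ is the dimension.

### One penalty function is enough.

Noise changes the picture, because a noisy system cannot arrange its mass along the fine details of the level sets. We prove that, for almost every small perturbation $\rho$ of a given Lipschitz penalty,

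$$d_\rho(\mu,\nu)\ \le\ \|\mu-\nu\|_{\mathrm{TV}}\ \le\ C\,d_\rho(\mu,\nu)\,\log^p\!\big(e^p+1/d_\rho(\mu,\nu)\big)$$

for all distributions $\mu,\nu$ reached at positive times by systems with analytic noise. Here $d_\rho$ is the one-dimensional distance used by EvTL. The constant $C$ depends on $\rho$ and on the regularity of the noise. It does not depend on the programs, the environments, the initial distributions or the time. In particular, the dynamics may be discontinuous and need not mix.

The idea is as follows. A small bump added to $\rho$ displaces a part of the histogram of $\rho$, and the effect is proportional to the mass under the bump. Bumps at different penalty levels act on different parts of the histogram. One histogram therefore contains arbitrarily many independent measurements of the state distribution.

### How smooth a penalty function can be.

The phenomenon depends on a comparison between the regularity of the noise and that of the penalty. We determine the exact boundary: the densities must be smoother than the gradient of the penalty. For the positive half we modulate the penalty, so that one Fourier coefficient of its histogram reads out a prescribed moment of the state distribution.

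### Summary of contributions.

1. For systems with analytic noise, the symmetrised evolution metric of a random penalty equals the total variation distance up to a polylogarithmic factor (Theorem 1). No penalty function avoids such a factor (Proposition 2).
2. For diffuse semialgebraic families on a finite set of positive times, it is Hölder equivalent to the full Wasserstein distance (Theorem 2). This covers a version of the three-tanks experiment of [6].
3. In dimension at least two, penalties of smoothness $r$ can separate all densities of smoothness $s>0$ if and only if $r<s+1$, and in that case generic ones do (Theorem 3).
4. Under analytic noise, one random penalty controls the robustness of all EvTL formulae, whichever penalties they use (Corollary 1). If the kernel is known, all of them can be checked from one sample of penalties at nearly the Monte Carlo rate (Theorem 4).

The longer proofs are in the Appendix.

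## 2 Background

**Distances on distributions.** We use the maximum norm on $\mathbb R^d$, and $B(x,\varepsilon)$ denotes an open ball. For a signed Borel measure $\sigma$ of total mass zero, let

$$\|\sigma\|_{\mathbf W}=\sup\Big\{\int f\,\mathrm d\sigma : f \text{ is 1-Lipschitz}\Big\},\qquad \|\sigma\|_{\mathrm{TV}}=\sup_{\mathbb A}|\sigma(\mathbb A)|.$$

For $\sigma=\mu-\nu$ these are the Wasserstein and the total variation distance between $\mu$ and $\nu$. On a set of diameter at most 1 we have $\|\sigma\|_{\mathbf W}\le\|\sigma\|_{\mathrm{TV}}$.

We write $\rho_\#\sigma$ for the image of $\sigma$ under a map $\rho$. Maps and Markov kernels do not increase $\|\cdot\|_{\mathrm{TV}}$. An $L$-Lipschitz map increases $\|\cdot\|_{\mathbf W}$ by a factor of at most $L$.

**The Wasserstein hemimetric.** A *penalty function* is a continuous map $\rho$ from the data space to $[0,1]$. It induces the hemimetric $m_\rho(x,y)=\max\{\rho(y)-\rho(x),0\}$. If $F_\mu$ is the distribution function of $\rho_\#\mu$, the Wasserstein lifting of $m_\rho$ is [11]

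$$\mathbf W(m_\rho)(\mu,\nu)=\int_0^1\max\{F_\mu(z)-F_\nu(z),0\}\,\mathrm dz. \tag{1}$$

Let $d_\rho(\mu,\nu)$ be the larger of $\mathbf W(m_\rho)(\mu,\nu)$ and $\mathbf W(m_\rho)(\nu,\mu)$. Their sum is $\int|F_\mu-F_\nu|=\|\rho_\#(\mu-\nu)\|_{\mathbf W}$. Hence

$$\tfrac12\|\rho_\#(\mu-\nu)\|_{\mathbf W}\le d_\rho(\mu,\nu)\le\|\rho_\#(\mu-\nu)\|_{\mathbf W}\le\|\mu-\nu\|_{\mathrm{TV}}. \tag{2}$$

**Smoothness and genericity.** For real $r\ge0$, a function on $[0,1]^d$ is of class $C^r$ if it has continuous derivatives up to order $\lfloor r\rfloor$ and, when $r$ is not an integer, those of order $\lfloor r\rfloor$ are Hölder with exponent $r-\lfloor r\rfloor$.

Let $\mathcal P^r$ be the closure, in the $C^r$ norm, of the polynomials that map $[0,1]^d$ into $[0,1]$. This is a complete metric space. For integer $r$ it consists of all $C^r$ penalty functions. A property is *generic* in $\mathcal P^r$ if it holds on a countable intersection of open dense sets.

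## 3 The model

We follow [6], with variables that range over compact intervals or finite sets. After rescaling, the *data space* is $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_d$, where each $\mathcal D_i$ is either $[0,1]$ (a *real variable*) or a finite subset of $[0,1]$. As in [7], the initial distribution is arbitrary.

**Definition 1** (Evolution sequence). A *system* $\mathbf s$ consists of a Markov kernel $\mathsf{step}$ on $\mathcal D$ and an initial distribution $\mathcal S_{\mathbf s,0}$. Its *evolution sequence* is given by $\mathcal S_{\mathbf s,\tau+1}=\int\mathsf{step}(x)\,\mathrm d\mathcal S_{\mathbf s,\tau}(x)$.

Saturation puts positive mass on the boundary of the data space. To allow for this, split each factor $[0,1]$ into $\{0\}$, $(0,1)$ and $\{1\}$, and split each finite factor into singletons. A *cell* is a product of such parts, and its dimension is the number of its open intervals. The measure $\mathrm{vol}$ is Lebesgue measure on each cell of positive dimension, and a unit mass on each cell of dimension zero.

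**Definition 2** (Analytic noise). For $M\ge1$, let $\mathcal A_M$ be the set of distributions that have a density $f$ with respect to $\mathrm{vol}$ such that, on every cell,

$$|\partial^{\mathbf k}f|\le M^{|\mathbf k|+1}\,|\mathbf k|!$$

for all multi-indices $\mathbf k$ in the free coordinates of the cell. A system has *$M$-analytic noise* if $\mathsf{step}(x)\in\mathcal A_M$ for all $x$.

The set $\mathcal A_M$ is convex, and it is weakly compact by the Arzelà–Ascoli theorem. It is therefore closed under mixtures. So a system with $M$-analytic noise has $\mathcal S_{\mathbf s,\tau}\in\mathcal A_M$ for all $\tau\ge1$. Only measurability is required of the map $x\mapsto\mathsf{step}(x)$.

**Example 1.** Take any Markov kernel on $\mathcal D$. After each of its steps, add independent centred Gaussians of standard deviation at least $\varsigma\in(0,1]$ to the real variables, and clip the results to $[0,1]$. On each cell, the density is a mixture of products of Gaussian densities, with total weight at most 1. Each factor is bounded by $1/\varsigma$ on the complex strip $|\mathrm{Im}\,z|\le\varsigma$. By Cauchy's estimates, the system has $\varsigma^{-d}$-analytic noise. ◁

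Often the noise enters only a few variables, and the distributions are singular. We cover this case for parametrised families of systems that start, as in [6], from a single data state.

**Definition 3** (Diffuse semialgebraic family). A *semialgebraic family* consists of the systems

$$X_0=x,\qquad X_{\tau+1}=G(\theta,X_\tau,w_\tau),$$

for $x\in\mathcal D$ and $\theta$ in a semialgebraic set of parameters. Here $G$ is a fixed semialgebraic map into $\mathcal D$, possibly discontinuous, and the random vectors $w_\tau$ are independent with a fixed common law. The family is *$\beta$-diffuse*, for $\beta>0$, if there is $M$ such that all its kernels satisfy $\mathsf{step}(x)(B(y,\varepsilon))\le M\varepsilon^\beta$ for all $x$, $y$ and $\varepsilon>0$.

**Example 2.** Consider the first scenario of the three-tanks experiment in [6], with constant loss coefficients. To keep the six variables in their ranges, we clip the water levels and condition the normal inflow $q_2$ on its admissible interval. The update uses arithmetic, square roots, comparisons, minima and maxima. Varying the initial state and the parameters of the controller thus gives a semialgebraic family. It is 1-diffuse, because $q_2$ has a bounded density. ◁

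Only two properties of these families will be used.

**Definition 4** (Tame class). A set $\mathcal K$ of distributions on $\mathcal D$ is *$(\beta,\gamma)$-tame* if there is $M$ such that, for all $\varepsilon\in(0,1]$:

1. $\mu(B(y,\varepsilon))\le M\varepsilon^\beta$ for all $\mu\in\mathcal K$ and all $y$;
2. $\mathcal K$ contains an $\varepsilon$-net for $\|\cdot\|_{\mathbf W}$ with at most $\exp(M\varepsilon^{-\gamma})$ elements.

**Proposition 1.** *Let $\mathrm{OT}$ be a finite set of positive times. The distributions $\mathcal S_{\mathbf s,\tau}$, for $\mathbf s$ in a $\beta$-diffuse semialgebraic family and $\tau\in\mathrm{OT}$, form a $(\beta,\gamma)$-tame class for every $\gamma>0$.*

*Proof.* See Appendix A. ∎

## 4 The evolution metric of a random penalty function

We use the undiscounted evolution metric. Its symmetrisation over a finite set $\mathrm{OT}$ of observation times is

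$$\ell_{\rho,\mathrm{OT}}(\mathbf s_1,\mathbf s_2)=\max_{\tau\in\mathrm{OT}}d_\rho(\mathcal S_{\mathbf s_1,\tau},\mathcal S_{\mathbf s_2,\tau}).$$

This is the distance that EvTL characterises in [6, Theorem 1].

Fix a $C^\infty$ function $\psi\ge0$ with compact support in $(-1,1)^d$ such that $\sum_{v\in\mathbb Z^d}\psi(x-v)=1$. Put $\psi_{j,v}(x)=\psi(2^jx-v)$. For given $j$ and $x$, at most $2^d$ of the values $\psi_{j,v}(x)$ are non-zero, so one of them is at least $2^{-d}$.

**Definition 5** (Random penalty function). Fix a Lipschitz penalty function $\rho_0$, an integer $r\ge1$ and $\eta\in(0,1]$. Let $a_j=2^{-j(r+1)}$, and let the variables $\xi_{j,v}$ be independent and uniform on $[0,1]$. The *random penalty function* is

$$\rho=(1-\eta)\rho_0+\eta\sum_{j\ge1}a_j\sum_{v}\xi_{j,v}\,\psi_{j,v}.$$

Level $j$ of the series has $C^r$ norm $O(2^{-j})$. So, for all values of the coefficients, $\rho$ takes values in $[0,1]$, differs from $\rho_0$ by at most $\eta$, and is of class $C^r$ if $\rho_0$ is. It is also $L$-Lipschitz for a deterministic constant $L\ge1$.

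The following lemma is the main tool. It says that a difference of distributions that is present in $n$ separate places escapes $\rho$ only with probability exponentially small in $n$.

**Lemma 1.** *Let $c_0=\eta/(2^{d+5}e^2(2L+1))$. Let $\sigma$ be a signed measure of total mass zero on $\mathcal D$, let $1\le i<j$ be integers, and let $b>0$. Suppose that there are points $x_1,\dots,x_n\in\mathcal D$ at mutual distance at least $2^{1-i}$, and indices $v_1,\dots,v_n$, such that*

$$\psi_{j,v_k}(x_k)>0\quad\text{and}\quad\Big|\int\psi_{j,v_k}\,\mathrm d\sigma\Big|\ge b\qquad(k=1,\dots,n).$$

*If $n2^{-j}\le c_0a_i$, then $\Pr\big(\|\rho_\#\sigma\|_{\mathbf W}\le c_0a_jb\big)\le2e^{-n}$.*

*Proof.* See Appendix B. ∎

This probability is small enough for a union bound over a net of the infinite-dimensional class $\mathcal A_M$. Put

$$p=(d+4)(r+2)(r+d+1),\qquad\Lambda(t)=t\,\log^p(e^p+1/t),\qquad\Lambda(0)=0.$$

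The function $\Lambda$ is continuous and increasing.

**Theorem 1.** *Almost surely, the random penalty function $\rho$ has the following property. For every $M\ge1$ there is a constant $C=C(\rho,M)$ such that*

$$d_\rho(\mu,\nu)\le\|\mu-\nu\|_{\mathrm{TV}}\le C\,\Lambda\big(d_\rho(\mu,\nu)\big)\qquad\text{for all }\mu,\nu\in\mathcal A_M.$$

*In particular, for all systems $\mathbf s_1,\mathbf s_2$ with $M$-analytic noise and every finite set $\mathrm{OT}$ of positive times,*

$$\ell_{\rho,\mathrm{OT}}(\mathbf s_1,\mathbf s_2)\le\max_{\tau\in\mathrm{OT}}\|\mathcal S_{\mathbf s_1,\tau}-\mathcal S_{\mathbf s_2,\tau}\|_{\mathrm{TV}}\le C\,\Lambda\big(\ell_{\rho,\mathrm{OT}}(\mathbf s_1,\mathbf s_2)\big).$$

*Proof.* See Appendix C. ∎

The order of the quantifiers matters. The penalty is drawn once, and the systems may then be chosen with full knowledge of it.

The exponent $p$ is not optimised. However, when all variables are real it cannot be smaller than $d$, even for discontinuous penalties.

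**Proposition 2.** *Let $\mathcal D=[0,1]^d$, and let $\rho\colon\mathcal D\to[0,1]$ be any Borel function. For arbitrarily small $\varepsilon>0$ there are distributions $\mu,\nu$, reached at time 1 by systems as in Example 1 with unit variance, such that*

$$\|\mu-\nu\|_{\mathrm{TV}}=\varepsilon\quad\text{and}\quad d_\rho(\mu,\nu)\le C_d\,\varepsilon\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^d.$$

*Proof.* See Appendix D. ∎

For singular distributions, a tiny translation can have total variation distance 1. The appropriate comparison is then with the Wasserstein distance on the whole data space.

**Theorem 2.** *Let $\kappa=1+(r+d+1)\big(1+2(r+1)/\beta\big)$, and let $\mathcal K$ be a $(\beta,\gamma)$-tame class with $\gamma<1/\kappa$. Almost surely, the random penalty function $\rho$ admits a constant $C=C(\rho,\mathcal K)$ such that*

$$L^{-1}d_\rho(\mu,\nu)\le\|\mu-\nu\|_{\mathbf W}\le C\,d_\rho(\mu,\nu)^{1/\kappa}\qquad\text{for all }\mu,\nu\in\mathcal K.$$

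*Proof.* See Appendix E. ∎

**Example 3.** In Example 2, let $\rho_0$ be the normalised distance of the third water level from its goal. This penalty depends on only one of the six variables. By Proposition 1 and Theorem 2, almost every perturbation $\rho$ of it, however small, has the following property. If two instances of the experiment have the same distribution of $\rho$ at some positive time, then they have the same joint distribution of all six variables at that time. ◁

## 5 The smoothness threshold

Some assumption on the noise is necessary. With two real variables, a continuous penalty takes the same value at two distinct states, and so it confuses two Dirac distributions. We now determine how much regularity is needed on the scale of the classes $C^s$.

**Definition 6** (Complete penalty function). A penalty function $\rho$ on $[0,1]^d$ is *$s$-complete* if $d_\rho(\mu,\nu)>0$ for all distinct distributions $\mu,\nu$ with Lebesgue densities of class $C^s$.

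If the transition densities of a system are bounded in $C^s$, uniformly in the current state, then its distributions at positive times have $C^s$ densities. For two such systems and an $s$-complete penalty, distance zero at a positive time means that the state distributions at that time are equal.

**Theorem 3.** *Let $\mathcal D=[0,1]^d$ with $d\ge2$, and let $r\ge0$ and $s>0$ be real numbers.*

1. *If $r<s+1$, then a generic penalty function in $\mathcal P^r$ is $s$-complete.*
2. *If $r\ge s+1$, then no penalty function of class $C^r$ is $s$-complete.*

*Proof.* See Appendix F. ∎

The origin of the threshold can be seen in a short calculation. The perturbation $\omega^{-q}h\cos(\omega\rho_0)$ of a smooth penalty $\rho_0$ is small in $C^r$ when $q>r$. For a density $u$, it adds a term of order $\omega^{1-q}\int hu$ to the Fourier coefficient of the histogram at frequency $\omega$. Away from critical values, the unperturbed coefficient is $O(\omega^{-s})$. So the moment $\int hu$ becomes readable when $q<s+1$.

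## 6 EvTL and statistical model checking

The formulae of EvTL [6] are built from $\top$ and two kinds of atoms by negation, disjunction and bounded until. Each atom carries its own penalty function $\rho'$, a distribution $\mu$ and a threshold $\alpha$. The robustness of the atoms is

$$[\![\mathbf{target}(\mu)^{\rho'}_\alpha]\!]_{\mathbf s,\tau}=\alpha-\mathbf W(m_{\rho'})(\mu,\mathcal S_{\mathbf s,\tau}),\qquad[\![\mathbf{brink}(\mu)^{\rho'}_\alpha]\!]_{\mathbf s,\tau}=\mathbf W(m_{\rho'})(\mathcal S_{\mathbf s,\tau},\mu)-\alpha.$$

The other operators are interpreted by changes of sign, maxima and minima. The value $[\![\varphi]\!]_{\mathbf s,\tau}$ involves only the times from $\tau$ to $\tau+H$, where $H$ is the *horizon* of $\varphi$.

**Lemma 2.** *For every formula $\varphi$ of horizon $H$,*

$$\big|[\![\varphi]\!]_{\mathbf s_1,\tau}-[\![\varphi]\!]_{\mathbf s_2,\tau}\big|\le\max_{\tau\le t\le\tau+H}\|\mathcal S_{\mathbf s_1,t}-\mathcal S_{\mathbf s_2,t}\|_{\mathrm{TV}}.$$

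*Proof.* For atoms this follows from (1). Changes of sign, maxima and minima preserve the bound. ∎

In the rest of this section, $\rho$ has the property stated in Theorem 1, and $C=C(\rho,M)$.

### 6.1 From one penalty function to all formulae

The formula $\mathbf{target}(\mu)^\rho_0\wedge\neg\mathbf{brink}(\mu)^\rho_0$ has robustness $-d_\rho(\mu,\mathcal S_{\mathbf s,\tau})$. By Theorem 1, it characterises the full distribution $\mu$ within $\mathcal A_M$.

Theorem 1 also extends the transfer of robustness in [6, Corollary 1], which applies only to formulae that use the penalty $\rho$.

**Corollary 1.** *Let $\mathbf s_1,\mathbf s_2$ have $M$-analytic noise, and let $\tau\ge1$. Let $\varphi$ be a formula of horizon $H$ with arbitrary penalty functions, and let $\mathrm{OT}=\{\tau,\dots,\tau+H\}$. Then*

$$\big|[\![\varphi]\!]_{\mathbf s_1,\tau}-[\![\varphi]\!]_{\mathbf s_2,\tau}\big|\le C\,\Lambda\big(\ell_{\rho,\mathrm{OT}}(\mathbf s_1,\mathbf s_2)\big).$$

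*If the two systems have the same kernel, the bound also holds with $\mathrm{OT}=\{1\}$, for all $\tau\ge1$ and all $\varphi$.*

*Proof.* Combine Lemma 2 and Theorem 1. With a common kernel, the total variation distance does not increase in time. ∎

### 6.2 Estimation from one histogram

Suppose that we cannot inspect the states of a running system and do not know its initial distribution. We only receive readings $z_1,\dots,z_N$ of the penalty $\rho$, taken at one time $\tau\ge1$ in $N$ independent runs. Each reading may be wrong by at most $\varepsilon_0$.

Let $\hat\nu$ be the empirical distribution of the readings. Let $\hat\mu$ minimise $\|\rho_\#\mu-\hat\nu\|_{\mathbf W}$ over the compact convex set $\mathcal A_M$.

**Theorem 4.** *Let $\mathbf s$ have $M$-analytic noise, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the runs,*

$$\|\hat\mu-\mathcal S_{\mathbf s,\tau}\|_{\mathrm{TV}}\le E:=C\,\Lambda\Big(2\varepsilon_0+\sqrt{2\log(2/\delta)/N}\Big).$$

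*On this event, the evolution sequence obtained by running the kernel of $\mathbf s$ from $\hat\mu$ gives the robustness of every formula, at every time $t\ge\tau$, with error at most $E$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [14], with probability at least $1-\delta$ the empirical distribution function of the exact penalties is uniformly within $\sqrt{\log(2/\delta)/(2N)}$ of the true one. In that case

$$\|\rho_\#\mathcal S_{\mathbf s,\tau}-\hat\nu\|_{\mathbf W}\le\varepsilon_0+\sqrt{\log(2/\delta)/(2N)}.$$

Since $\mathcal S_{\mathbf s,\tau}\in\mathcal A_M$, the minimiser $\hat\mu$ satisfies the same bound. The triangle inequality, (2) and Theorem 1 give the first claim. The second follows from Lemma 2, because the kernel does not increase the total variation distance. ∎

For fixed $\rho$ and $M$, accuracy $\varepsilon$ thus takes $\varepsilon^{-2}\log(2/\delta)\,\mathrm{polylog}(1/\varepsilon)$ readings of $O(\log(1/\varepsilon))$ bits each. Up to the logarithms, this is already the cost of estimating a single probability from full observations of the state.

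## 7 Concluding remarks

We have shown that the reduction to one dimension on which EvTL rests loses almost no information, provided that the penalty is generic and the noise is regular enough.

Cuesta-Albertos, Fraiman and Ransford [9] show, under a moment condition, that one random linear projection almost surely separates two *fixed* distributions. Their exceptional set depends on the pair. This cannot be avoided, since for $d\ge2$ no finite set of linear projections separates all Gaussian mixtures on $\mathbb R^d$. Amir et al. [1] obtain uniform injectivity from finitely many nonlinear moments, for measures with a bounded number of atoms. Sorting along a space-filling curve [3] separates all distributions, but it corresponds to a discontinuous penalty. Theorem 1 uses one function, as smooth as we wish, and it is uniform and nearly Lipschitz on an infinite-dimensional class.

Among observability results, the closest in spirit is that of Zeng et al. [20], who also use only the output distribution at each time, but for linear deterministic systems. The scheme of our probabilistic proofs, a small-ball estimate followed by a union bound over nets, is that of the embedding theorems of Sauer, Yorke and Casdagli [16] and of Hunt and Kaloshin [12]. There the independent randomness comes from the several coordinates of the target space. In Lemma 1 it comes from different parts of one histogram.

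Theorem 3 is related to Kolmogorov's superposition theorem. Sternfeld [17] showed that, for $d\ge2$, exactly $2d+1$ continuous functions are needed to separate all measures on a $d$-dimensional compact space uniformly in total variation. Vitushkin and Henkin [19] established obstructions for continuously differentiable functions. Our use of the Baire category theorem follows Kahane's proof of the superposition theorem [13].

Our results have limits. They concern perturbed or generic penalties, and a hand-picked penalty may lose information. The exponents $p$ and $\kappa$ are large, and the constants deteriorate as the perturbation or the noise becomes small, so we make no claim about practical sample sizes. Theorem 3 gives no rate. We leave open the optimal exponents, and the smoothness threshold for random rather than Baire-generic penalties.

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the scale parameters or on the pair of distributions under consideration. We write $x\asymp y$ for $cy\le x\le Cy$.

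## A Proof of Proposition 1

The bound on the mass of balls is preserved by mixtures, so it holds at every positive time. Since $\mathrm{OT}$ is finite, it suffices to bound the size of a net at one time $\tau$. We use Dudley's sampling argument [10].

Write $X_\tau=F(z,\mathbf w)$, where $z=(\theta,x)\in\mathbb R^k$, $\mathbf w=(w_0,\dots,w_{\tau-1})$, and $F$ is semialgebraic. A *test* is a triple $(i,\mathbf w,y)$, and its *outcome* at $z$ is the truth value of $F_i(z,\mathbf w)\le y$.

By quantifier elimination [2], each outcome is determined by the signs of a bounded number of polynomials in $z$ of bounded degree. Any $n$ polynomials of bounded degree in $k$ variables realise $O(n^k)$ sign patterns [15]. So $n$ tests produce at most $Cn^k$ patterns of outcomes.

Draw a test with $i$ uniform in $\{1,\dots,d\}$, with $\mathbf w$ distributed as the noise, and with $y$ uniform in $[0,1]$. It distinguishes $z$ from $z'$ with probability

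$$\frac1d\sum_{i=1}^d\mathbb E\,|F_i(z,\mathbf w)-F_i(z',\mathbf w)|.$$

This is at least $1/d$ times the Wasserstein distance between the two distributions.

Suppose that $Q\ge2$ of the distributions are pairwise more than $\varepsilon$ apart. Draw $n=\lceil2d\varepsilon^{-1}\log Q\rceil$ independent tests. Some pair is left undistinguished with probability at most $\binom Q2e^{-n\varepsilon/d}<1$. Hence $Q\le C(\varepsilon^{-1}\log Q)^k$, which gives $Q\le C\varepsilon^{-2k}$. A maximal family of this kind is an $\varepsilon$-net, and its size is at most $\exp(M\varepsilon^{-\gamma})$ for a suitable $M$. ∎

## B Proof of Lemma 1

Let $Q_k=\{x\in\mathcal D:\psi_{j,v_k}(x)>0\}$. This set is contained in $B(x_k,2^{1-j})$. Since $i<j$, the sets $Q_k$ are pairwise disjoint.

Write $\xi_k=\xi_{j,v_k}$. Let $\rho^-$ be obtained from $\rho$ by setting $\xi_1,\dots,\xi_n$ to zero. Then $\rho^-$ is $L$-Lipschitz and $0\le\rho-\rho^-\le2^{-j}$. Put $z_k=\rho^-(x_k)$ and $h=(2L+1)2^{-j}$. We have

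$$|\rho(x)-z_k|\le h\qquad\text{for }x\in Q_k. \tag{3}$$

Call $k$ *fresh* if $|z_k-z_l|>4h$ for all $l<k$.

**Most indices are fresh.** Choose $u_k$ with $\psi_{i,u_k}(x_k)\ge2^{-d}$. By the separation of the points, $\psi_{i,u_k}(x_l)=0$ for $l\ne k$. Condition on all coefficients except $\xi_{i,u_1},\dots,\xi_{i,u_n}$. The values $z_1,\dots,z_n$ are then independent, and each is uniform on an interval of length at least $\eta a_i2^{-d}$. Given also $z_1,\dots,z_{k-1}$, the index $k$ fails to be fresh with probability at most

$$\frac{8hn}{\eta a_i2^{-d}}\le\frac{2^{d+3}(2L+1)c_0}{\eta}=(2e)^{-2}.$$

By a union bound over sets of indices, at least $n/2$ indices fail to be fresh with probability at most $2^n(2e)^{-n}=e^{-n}$.

**Fresh indices give independent measurements.** The values $z_k$, and hence the set $J$ of fresh indices, do not depend on $\xi_1,\dots,\xi_n$. Condition first on all other coefficients, and then on the $\xi_l$ with $l\notin J$. The variables $\xi_k$ with $k\in J$ remain independent and uniform. Assume that $|J|\ge n/2$.

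For $k\in J$, let $g_k$ be the function that equals $z-z_k$ for $|z-z_k|\le h$, vanishes for $|z-z_k|\ge2h$, and is linear on the two remaining intervals. It is 1-Lipschitz. We examine $g_k\circ\rho$ on three regions.

- On $Q_k$ it equals $\rho^--z_k+\eta a_j\xi_k\psi_{j,v_k}$, by (3).
- On $Q_l$ with $l\in J\setminus\{k\}$ it vanishes, because $|\rho-z_k|>3h$ there.
- On the rest of $\mathcal D$ it is fixed by the conditioning.

Therefore

$$\int g_k\,\mathrm d(\rho_\#\sigma)=y_k+\xi_k\,\eta a_j\int\psi_{j,v_k}\,\mathrm d\sigma,$$

where $y_k$ is fixed by the conditioning. For $k\in J$ these integrals are independent, and each is uniform on an interval of length at least $\eta a_jb$.

If $\|\rho_\#\sigma\|_{\mathbf W}\le c_0a_jb$, then all of them have absolute value at most $c_0a_jb$. This has conditional probability at most $(2c_0/\eta)^{n/2}\le e^{-n}$. Adding the two probabilities proves the lemma. ∎

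## C Proof of Theorem 1

The first inequality is (2). For the second, it suffices to treat one integer $M$, since there are countably many. Let $N_0$ be the number of cells. For $\mu,\nu\in\mathcal A_M$, write $\sigma=\mu-\nu$ and let $u$ be its density. Let $S(\sigma)$ be the supremum of $|u|$ over the cells of positive dimension, or 0 if there are none.

**Step 1: nets.** Divide each cell of positive dimension into *blocks*, which are cubes of side $\lambda=1/\lceil2dM\rceil$. Let $f$ be the density of a member of $\mathcal A_M$. On a block with centre $x_0$, the Taylor polynomial of $f$ of degree $k$ has error at most

$$M(dM\lambda)^{k+1}\le M2^{-k-1}. \tag{4}$$

In the variable $(x-x_0)/\lambda$, this polynomial has at most $(k+1)^d$ coefficients, each of absolute value at most $M$.

Take $k=O(\log(1/\varepsilon))$. Round these coefficients, and the masses of the cells of dimension zero, to multiples of $c\varepsilon(k+1)^{-d}$. Pick one member of $\mathcal A_M$ for each result that occurs. For $\varepsilon\le1/2$, this gives an $\varepsilon$-net in $\mathcal A_M$, for the uniform distance between densities, with at most $\exp(C\log^{d+1}(1/\varepsilon))$ elements.

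**Step 2: one pair of distributions.** Let $m$ be a large integer, and suppose that $S=S(\sigma)\ge2^{-m-1}$. Choose a block on which $\sup|u|=S$. It lies in a cell $F$ of some dimension $d'\ge1$.

By (4), for large $m$ there is a polynomial $P$ of degree at most $2m$ that is within $S/8$ of $u$ on this block. So the maximum of $|P|$ on the closed block is between $7S/8$ and $9S/8$. By Markov's inequality for polynomials, the partial derivatives of $P$ on the block are at most $2(2m)^2\lambda^{-1}\cdot9S/8$. Near a point where $|P|$ is maximal, we therefore find a cube $R\subseteq F$ of side $cm^{-2}$ on which $u$ has constant sign and $|u|\ge S/2$.

Put $n=m^{d+2}$. In the concentric cube of half the side of $R$, choose points $x_1,\dots,x_n$ at mutual distance at least $c_1m^{-d-4}$, where $c_1>0$ is a constant. Let $i$ and $j$ be the least integers such that

$$2^{1-i}\le c_1m^{-d-4}\qquad\text{and}\qquad2^{-j}\le m^{-(d+4)(r+2)}.$$

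Then $a_i\asymp m^{-(d+4)(r+1)}$ and $n2^{-j}\le m^{-2}\,m^{-(d+4)(r+1)}$. So for large $m$ we have $1\le i<j$ and $n2^{-j}\le c_0a_i$.

Choose $v_k$ with $\psi_{j,v_k}(x_k)\ge2^{-d}$. This bump is at least $2^{-d-1}$ on a ball of radius $c2^{-j}$ around $x_k$, and it vanishes outside $B(x_k,2^{1-j})$. The free coordinates of $x_k$ are at distance at least $cm^{-2}$ from 0 and 1. For large $m$, the ball $B(x_k,2^{1-j})$ therefore meets $F$ only inside $R$, and every other cell that it meets has dimension greater than $d'$. On those cells $|u|\le S$. Hence, for large $m$,

$$\Big|\int\psi_{j,v_k}\,\mathrm d\sigma\Big|\ge cS2^{-jd'}-CS2^{-j(d'+1)}\ge c\,2^{-m}2^{-jd}.$$

Since $a_j2^{-jd}=2^{-j(r+d+1)}\asymp m^{-p}$, Lemma 1 gives

$$\Pr\big(\|\rho_\#\sigma\|_{\mathbf W}\le\delta_m\big)\le2\exp(-m^{d+2}),\qquad\text{where }\delta_m=c_2\,2^{-m}m^{-p}. \tag{5}$$

Neither the constant $c_2\in(0,1]$ nor the meaning of "large $m$" depends on the pair.

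**Step 3: all pairs.** Take a net as in Step 1 with radius $\delta_m/(4N_0)$. It has at most $\exp(Cm^{d+1})$ elements. Apply (5) to each pair in the net whose difference $\sigma'$ satisfies $S(\sigma')\ge2^{-m-1}$. The total failure probability is at most $2\exp(Cm^{d+1}-m^{d+2})$, which is summable in $m$. By the Borel–Cantelli lemma, almost surely there is $m_0$ such that no such pair fails for any $m\ge m_0$.

Now let $\mu,\nu\in\mathcal A_M$ satisfy $S(\sigma)\ge2^{-m}$ with $m\ge m_0$. Replace them by their nearest net elements, with difference $\sigma'$. Then $S(\sigma')\ge2^{-m-1}$ and $\|\sigma-\sigma'\|_{\mathrm{TV}}\le\delta_m/2$. It follows that $\|\rho_\#\sigma\|_{\mathbf W}\ge\delta_m/2$.

For any pair with $S=S(\sigma)>0$, apply this with the least $m\ge m_0$ such that $2^{-m}\le S$. Write $t=d_\rho(\mu,\nu)$. From (2) and $S\le2M$ we obtain

$$S\le C\,t\,\log^p(e^p+1/S),$$

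where $C$ now depends on $\rho$. If $S>t$, this gives $S\le C\Lambda(t)$. If $S\le t$, then $S\le\Lambda(t)$. So $S(\sigma)\le C\Lambda(t)$ for every pair.

**Step 4: cells of dimension zero.** For any two distinct points, some bump is positive at the first and zero at the second. So, almost surely, $\rho$ takes distinct values on the finitely many cells of dimension zero. Let $\Delta\in(0,1]$ be a lower bound on the gaps between these values.

Let $V$ be the mass of $|\sigma|$ on these cells, and let $T\le N_0S(\sigma)$ be its mass on the others. There is a 1-Lipschitz function $g$ with $|g|\le\Delta/2$ such that $g(\rho(x))=\frac\Delta2\operatorname{sign}\sigma(\{x\})$ for each cell $\{x\}$. Testing against $g$ gives $\|\rho_\#\sigma\|_{\mathbf W}\ge\frac\Delta2(V-T)$. Therefore

$$\|\sigma\|_{\mathrm{TV}}=\frac{V+T}2\le T+\frac{\|\rho_\#\sigma\|_{\mathbf W}}\Delta\le N_0S(\sigma)+\frac{2t}\Delta\le C\Lambda(t).$$

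The statement about systems follows because $\mathcal S_{\mathbf s,\tau}\in\mathcal A_M$ for $\tau\ge1$ and $\Lambda$ is increasing. ∎

## D Proof of Proposition 2

Let $m\ge2$. For $x$ in the grid $\{0,1/m,\dots,1\}^d$, let $\gamma_x$ be the clipped Gaussian distribution with mean $x$ and unit variances. Partition $[0,1]$ into $m^d$ intervals of equal length.

The grid has more than $m^d$ points. So there are coefficients with $\sum_x|b_x|=1$ such that $\sigma=\sum_xb_x\gamma_x$ satisfies $\sigma(\rho^{-1}(I))=0$ for each interval $I$. In particular $\sum_xb_x=0$. Subtracting from a 1-Lipschitz function its value at the midpoint of each interval, we obtain

$$\|\rho_\#\sigma\|_{\mathbf W}\le m^{-d}\|\sigma\|_{\mathrm{TV}}. \tag{6}$$

We now bound $\|\sigma\|_{\mathrm{TV}}$ from below. In the open cube, $\sigma$ has density $\phi(y)\,P(e^{y_1/m},\dots,e^{y_d/m})$. Here $\phi$ is the standard Gaussian density, and $P$ is a polynomial of degree at most $m$ in each variable, with coefficients $b_x\exp(-\frac12\sum_ix_i^2)$. The absolute values of these coefficients sum to at least $e^{-d/2}$.

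The interval $J=[1,e^{1/m}]\subseteq[1,2]$ has length at least $1/m$. Its orthonormal Legendre polynomials of degree at most $m$ are bounded by $Cm$ on $J$, and the absolute values of their coefficients sum to at most $(Cm)^{m+1}$. Expanding $P$ in products of these polynomials gives $e^{-d/2}\le m^{Cm}\int_{J^d}|P|$. After a change of variables, we get $\|\sigma\|_{\mathrm{TV}}\ge\varepsilon:=m^{-C_1m}$ for a constant $C_1=C_1(d)$.

The positive and negative parts of $(2b_x)_x$ define two mixtures $\mu,\nu$ of the $\gamma_x$ with $\mu-\nu=2\sigma$. Replacing $\nu$ by a convex combination of $\mu$ and $\nu$, we can arrange that $\|\mu-\nu\|_{\mathrm{TV}}=\varepsilon$. Each mixture is reached at time 1 by a system that draws the mean at random and then adds the noise. By (2) and (6), $d_\rho(\mu,\nu)\le m^{-d}\varepsilon$. Finally, $m\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $m\to\infty$. ∎

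## E Proof of Theorem 2

The first inequality follows from (2), because $\rho$ is $L$-Lipschitz. For the second, let $m$ be large and put $A=2^{-m}$. With $M$ as in Definition 4, set

$$i=\lceil2m/\beta\rceil,\qquad n=\big\lfloor(16\cdot4^\beta MA)^{-1}\big\rfloor.$$

Let $j$ be the least integer with $n2^{-j}\le c_0a_i$. Then $2^{-j}\asymp A\,a_i\asymp A^{1+2(r+1)/\beta}$. So $j>i$ and $2^{-j}\le A/8$ for large $m$. Put

$$b=A\,2^{-(j+1)d}/8,\qquad\delta_m=c_0a_jb\asymp A^\kappa.$$

**One pair of distributions.** Let $\mu,\nu\in\mathcal K$, and suppose that $\sigma=\mu-\nu$ has $\|\sigma\|_{\mathbf W}\ge A/2$. Only the bumps $\psi_{j,v}$ with $v\in\{0,\dots,2^j\}^d$ meet $\mathcal D$.

A 1-Lipschitz function $f$ on $\mathcal D$ extends to $[0,1]^d$, and after subtracting a constant we may assume $|f|\le1$. It is within $2^{-j}$ of $\sum_vf(2^{-j}v)\psi_{j,v}$. Hence

$$\sum_v\Big|\int\psi_{j,v}\,\mathrm d\sigma\Big|\ge\frac A2-2\cdot2^{-j}\ge\frac A4.$$

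Call $v$ *heavy* if its term in this sum is at least $b$. The other terms add up to at most $A/8$, so the heavy ones add up to at least $A/8$.

For each heavy $v$, choose a point of $\mathcal D$ where $\psi_{j,v}>0$. Among these points, take a maximal family at mutual distance at least $2^{1-i}$, and let $n'$ be its size. The balls of radius $2^{2-i}$ around its members cover the supports of all heavy bumps. Since the bumps sum to 1,

$$A/8\le2n'M\,2^{(2-i)\beta}\le2n'M4^\beta A^2.$$

Thus $n'\ge n$, and Lemma 1 gives $\Pr(\|\rho_\#\sigma\|_{\mathbf W}\le\delta_m)\le2e^{-n}$.

**All pairs.** Take a net in $\mathcal K$ of radius $\delta_m/(4L)\le A/4$. It has at most $\exp(CA^{-\gamma\kappa})$ elements. Apply the last bound to each pair in the net at distance at least $A/2$. The total failure probability is at most $2\exp(CA^{-\gamma\kappa}-cA^{-1})$. This is summable in $m$, because $\gamma\kappa<1$.

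By the Borel–Cantelli lemma, and by passing to nearest net elements, almost surely there is $m_0$ such that, for all $m\ge m_0$ and all $\mu,\nu\in\mathcal K$,

$$\|\mu-\nu\|_{\mathbf W}\ge2^{-m}\quad\Longrightarrow\quad\|\rho_\#(\mu-\nu)\|_{\mathbf W}\ge\delta_m/2.$$

For $\mu\ne\nu$, take the least $m\ge m_0$ that satisfies the premise. Since $\|\mu-\nu\|_{\mathbf W}\le1$, we have $2^{-m}\ge2^{-m_0-1}\|\mu-\nu\|_{\mathbf W}$. Together with (2), this gives $d_\rho(\mu,\nu)\ge c\,\|\mu-\nu\|_{\mathbf W}^\kappa$, with $c$ depending on $\rho$. ∎

## F Proof of Theorem 3

### Part 1

For a monomial $h$ and $\varepsilon>0$, let $U(h,\varepsilon)$ be the set of those $\rho\in\mathcal P^r$ for which some continuous function $g$ on $[0,1]$ satisfies

$$\sup_{\|u\|_{C^s}\le1}\Big|\int_{\mathcal D}(h-g\circ\rho)\,u\,\mathrm dx\Big|<\varepsilon.$$

This set is open, because $g$ is uniformly continuous.

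Suppose that $\rho\in U(h,1/n)$ for all $h$ and $n$. Let $u$ be the difference of two $C^s$ densities whose distributions have $d_\rho=0$. By (2), $\int(g\circ\rho)\,u=0$ for all continuous $g$. Hence $\int hu=0$ for all monomials $h$, and so $u=0$. Thus $\rho$ is $s$-complete.

It remains to show that each $U(h,\varepsilon)$ is dense. Non-constant polynomials with values in $(0,1)$ are dense in $\mathcal P^r$, so it suffices to approximate one such polynomial $\rho_0$.

**Step 1: removing the critical values.** Let

$$D(x)=\sum_{i=1}^dx_i(1-x_i)\,(\partial_i\rho_0(x))^2.$$

On $\mathcal D$, this function vanishes exactly at the vertices and at the critical points of the restrictions of $\rho_0$ to the cells of positive dimension. By Sard's theorem, $\Sigma=\rho_0(\{x\in\mathcal D:D(x)=0\})$ is a compact null set. Since $\nabla\rho_0\ne0$ almost everywhere, $\rho_0^{-1}(\Sigma)$ is also null. So we can choose $\chi\in C_c^\infty(\mathbb R\setminus\Sigma)$ with $0\le\chi\le1$ and

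$$\int_{\mathcal D}|h|\,(1-\chi\circ\rho_0)\,\mathrm dx<\varepsilon/2. \tag{7}$$

**Step 2: an oscillatory estimate.** We claim that, for all $v\in C^s$ and all large $\omega$,

$$\Big|\int_{\mathcal D}e^{\mathrm i\omega\rho_0}\,\chi(\rho_0)\,v\,\mathrm dx\Big|\le C\omega^{-s}\|v\|_{C^s}. \tag{8}$$

Choose $\tilde\chi\in C_c^\infty(\mathbb R\setminus\Sigma)$ equal to 1 on a neighbourhood of the support of $\chi$. Define a vector field on $\mathcal D$ by

$$V_i(x)=\tilde\chi(\rho_0(x))\,\frac{x_i(1-x_i)\,\partial_i\rho_0(x)}{D(x)},$$

with $V=0$ where $\tilde\chi\circ\rho_0$ vanishes. It is smooth and tangent to all faces of the cube. So its flow $\Phi_t$ consists of diffeomorphisms of $\mathcal D$. Moreover $V\cdot\nabla\rho_0=\tilde\chi(\rho_0)$. Hence, for $|t|$ below some $t_0>0$, we have $\rho_0(\Phi_tx)=\rho_0(x)+t$ whenever $\chi(\rho_0(\Phi_tx))\ne0$.

Let $I$ be the integral in (8), and put $w_t(x)=\chi(\rho_0(\Phi_tx))\,v(\Phi_tx)\,\det\nabla\Phi_t(x)$. A change of variables gives $I=e^{\mathrm i\omega t}\int e^{\mathrm i\omega\rho_0}w_t\,\mathrm dx$ for $|t|<t_0$. Fix an integer $k>s$. Take $t=l\pi/\omega$ for $l=0,\dots,k$ and sum with binomial weights:

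$$2^kI=\int_{\mathcal D}e^{\mathrm i\omega\rho_0}\sum_{l=0}^k(-1)^l\binom kl\,w_{l\pi/\omega}\,\mathrm dx.$$

For each $x$, the function $t\mapsto w_t(x)$ has $C^s$ norm at most $C\|v\|_{C^s}$ on $(-t_0,t_0)$. The sum is its $k$-th finite difference with step $\pi/\omega$, so it is at most $C\omega^{-s}\|v\|_{C^s}$ in absolute value. This proves (8).

**Step 3: modulation.** Since $s>0$ and $r<s+1$, we can fix $q$ with $\max\{r,1\}<q<s+1$. Put

$$\rho_\omega=\rho_0+\omega^{-q}\,h\cos(\omega\rho_0),\qquad g_\omega(z)=2\omega^{q-1}\chi(z)\sin(\omega z).$$

Then $\|\rho_\omega-\rho_0\|_{C^r}=O(\omega^{r-q})\to0$. For large $\omega$, the function $\rho_\omega$ is smooth with values in $(0,1)$, so it belongs to $\mathcal P^r$.

We have $g_\omega'(z)=2\omega^q\chi(z)\cos(\omega z)+O(\omega^{q-1})$ and $g_\omega''=O(\omega^{q+1})$. Taylor's formula gives, uniformly on $\mathcal D$,

$$g_\omega\circ\rho_\omega=h\,\chi(\rho_0)+2\omega^{q-1}\chi(\rho_0)\sin(\omega\rho_0)+h\,\chi(\rho_0)\cos(2\omega\rho_0)+O(\omega^{-1}+\omega^{1-q}).$$

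Integrate against any $u$ with $\|u\|_{C^s}\le1$. By (8), the second term contributes $O(\omega^{q-1-s})$ and the third contributes $O(\omega^{-s})$. These contributions and the remainder tend to zero uniformly in $u$. By (7), $\rho_\omega\in U(h,\varepsilon)$ for all large $\omega$. So $U(h,\varepsilon)$ is dense.

### Part 2

Let $\rho$ be of class $C^r$ with $r\ge s+1$. Suppose first that $\partial_1\rho$ and $\partial_2\rho$ do not both vanish identically. Then there is $\zeta\in C_c^\infty((0,1)^d)$ such that

$$u=\partial_1\rho\,\partial_2\zeta-\partial_2\rho\,\partial_1\zeta$$

is not identically zero. This function is of class $C^s$. For any continuous $g$ with primitive $G$, integration by parts gives

$$\int g(\rho)\,u=\int\big(\partial_1(G\circ\rho)\,\partial_2\zeta-\partial_2(G\circ\rho)\,\partial_1\zeta\big)=-\int G(\rho)\,(\partial_1\partial_2\zeta-\partial_2\partial_1\zeta)=0.$$

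If both derivatives vanish identically, the same identity holds for $u=\partial_1\zeta$ with any non-zero $\zeta\in C_c^\infty((0,1)^d)$.

Taking $g=1$ shows that $\int u=0$. So, for small $c>0$, the functions $1+cu$ and $1-cu$ are distinct probability densities of class $C^s$ with the same image under $\rho$. Hence $\rho$ is not $s$-complete. ∎
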